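# Entropy numbers and optimal residual rates for Lipschitz pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a known bounded closed convex subset of a real Hilbert space. We study the smallest residual $\|x-Tx\|$ that a deterministic method can guarantee after $n$ evaluations of an $L$-Lipschitz pseudocontractive mapping $T:C\to C$. For every $s>1/2$, this residual is $O(n^{-1-s})$ if and only if the entropy numbers of $C$ are $O(n^{-s})$. If they have exact order $n^{-s}$, then the residual has exact order $n^{-1-s}$. For a fixed number $N\ge2$ of mappings with a common fixed point, the same holds with $n^{-1/2-s}$. The lower bounds already hold for nonexpansive mappings, and the equivalence fails for $0<s<1/2$. The upper bounds are attained by a shrinking method. On every compact $C$, it converges strongly to the nearest common fixed point and, for one mapping, has residual $o(1/n)$. Only evaluations of the mappings are counted.

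*Keywords:* Pseudocontractive mapping; Shrinking method; Common fixed point; Entropy numbers; Oracle complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is a bounded closed convex set with more than one point. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed point set of $T$.

**Definition 1.1** ([1]). A mapping $T:C\to C$ is *pseudocontractive* if $A=I-T$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$.

This class contains the nonexpansive mappings. The classical convergence theorem for it assumes compactness.

**Theorem 1.1** (Ishikawa [2]). *Let $C$ be compact and let $T:C\to C$ be Lipschitz and pseudocontractive. Suppose that $0\le\alpha_n\le\beta_n\le1$, $\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$. Then, for $x_1\in C$, the iterates*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT\big((1-\beta_n)x_n+\beta_nTx_n\big)$$
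*converge strongly to a fixed point of $T$.*

Much later work aimed to remove compactness. For nonexpansive mappings this is achieved by the hybrid method of Nakajo and Takahashi [3] and the shrinking projection method of Takahashi, Takeuchi and Kubota [4]. Zhou [5] and Yao, Liou and Marino [6] treated pseudocontractions. Tang, Peng and Liu [7] treated a finite family of Lipschitz pseudocontractions with common fixed point set $F$. Their method cuts a set $C_n\supseteq F$ by a half-space obtained from an Ishikawa step and then projects an anchor $x_0$ onto what remains. They proved strong convergence to $P_Fx_0$, without a rate.

Rates are now well understood when only a bound on the distance to a solution is used. Halpern's iteration has residual $O(1/n)$ for nonexpansive mappings [8]. Anchored extragradient methods have the same rate for Lipschitz monotone operators [9,10], and this order is optimal in high dimension [11]. In a fixed finite dimension, cutting plane methods converge geometrically [12,13].

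Ishikawa's setting, an arbitrary compact convex set, lies between these two cases. We ask how fast fixed points can be approximated on such a set, and which property of the set decides the answer.

**Remark 1.1.** The familiar methods do not beat $1/n$ even on an interval. Let $C=[0,1]$, $x_0=0$ and $Tx=\min\{x+\delta,1\}$. The Mann, Ishikawa and Halpern iterations form only convex combinations of $x_0$ and computed values of $T$. After $n$ evaluations they remain in $[0,n\delta]$, so for $\delta=1/(n+1)$ their residual is $1/(n+1)$. The method of [7] advances by at most $\delta/2$ per step while $x_n\le1-2\delta$.

**Definition 1.2.** Fix $L\ge1$ and $N\ge1$. Consider all $L$-Lipschitz pseudocontractions $T_1,\dots,T_N:C\to C$ with a common fixed point. A *method* knows $C$, $L$ and $N$. It evaluates the mappings one at a time at adaptively chosen points of $C$ and returns a point $\hat x\in C$. Put
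$$\rho_n^N(C)=\inf\ \sup_{T_1,\dots,T_N}\ \max_k\|\hat x-T_k\hat x\|,$$
where the infimum is over deterministic methods using fewer than $n$ evaluations.

The *entropy number* $\varepsilon_n(C)$ is the infimum of those $r$ for which $2^{n-1}$ balls of radius $r$ cover $C$. Thus $C$ is compact exactly when $\varepsilon_n(C)\to0$.

Our main result, Theorem 3.2, shows that for every $C$, every $s>1/2$ and all fixed $L\ge1$ and $N\ge2$,
$$\varepsilon_n(C)=O(n^{-s})\iff\rho_n^1(C)=O(n^{-1-s})\iff\rho_n^N(C)=O(n^{-1/2-s}).\tag{1.1}$$
If the entropy numbers decay regularly at a polynomial rate with exponent above $1/2$ (Definition 2.1), then
$$\rho_n^1(C)\asymp\frac{\varepsilon_n(C)}{n},\qquad\rho_n^N(C)\asymp\frac{\varepsilon_n(C)}{\sqrt n}.\tag{1.2}$$
These statements concern each individual set, require no symmetry, and lose no logarithmic factor. For example, on the unit ball of $W^{k,p}((0,1)^d)$ in $L^2$, with $k>d/2$ and $1<p<\infty$, the optimal residual for one mapping has order $n^{-1-k/d}$. We also prove that $\rho_n^1(C)=o(1/n)$ for every compact $C$, and that (1.1) fails for $0<s<1/2$.

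The closest work we know is in convex optimization. Rodomanov and Nesterov [14] and Obozov and Gasnikov [15] connect dimension-free and finite-dimensional rates under a Euclidean radius bound. Loginov et al. [16] study finite-dimensional $\ell_1$-balls with Euclidean Lipschitz conditions. Their Proposition E.12 uses centres of gravity, deep cuts and an averaging certificate for monotone operators. Bullins et al. [17] obtain rates for Lipschitz convex minimization over function classes through fat-shattering dimensions. We know of no earlier characterization of fixed point residuals by the entropy of the domain.

Several ingredients are borrowed. Averaging certificates are developed in [13]. The measure whose centroids we use, and its estimation by covering numbers and Gaussian widths, appear in Mourtada's work on coding [18]. Related potentials were used for search problems in [19]. Our final stage is the recursive regularization of Allen-Zhu [20], used for minimax problems in [21]. The comparison of entropy with volumes follows Milman and Pisier [22,23]. Kirszbraun's theorem is a standard tool for lower bounds [12]; Lemma 3.3 gives a way to use it on an arbitrary convex set with a large projection.

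## 2. Preliminaries

We use the following notation:

(i) $U$ is the closed unit ball of $H$, and $\mathcal N(X,Y)$ is the least number of translates of $Y$ that cover $X$.

(ii) For a compact subset $X$ of an $m$-dimensional subspace, $\operatorname{vr}(X)$ is the radius of the $m$-dimensional ball with the same volume.

(iii) $v_m(K)=\sup_E\operatorname{vr}(P_EK)$, over $m$-dimensional subspaces $E$, and $v_m(K)=0$ if there are none.

(iv) A point $z\in C$ *solves* $\mathrm{VI}(B)$, for $B:C\to H$, if $\langle Bz,y-z\rangle\ge0$ for all $y\in C$.

**Lemma 2.1** ([1,24,25]).

(i) *A Lipschitz pseudocontraction $T:C\to C$ has a nonempty closed convex fixed point set.*

(ii) *If $B$ is Lipschitz and strongly monotone, then $\mathrm{VI}(B)$ has a unique solution.*

(iii) (Kirszbraun) *A nonexpansive mapping from a subset of $H$ into a closed convex set $K\subseteq H$ extends to a nonexpansive mapping $H\to K$.*

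The *extragradient step* [26] for $B$ from $x\in C$ is
$$y=P_C(x-hBx),\qquad x^+=P_C(x-hBy).\tag{2.1}$$
We recall its standard estimates.

**Lemma 2.2.** *Let $B$ be $\ell$-Lipschitz and $0<h\le1/(2\ell)$. Then, for $z\in C$,*
$$2h\langle By,y-z\rangle\le\|x-z\|^2-\|x^+-z\|^2-\tfrac34\|x-y\|^2.\tag{2.2}$$
*If $B$ is also $\mu$-strongly monotone, $h\mu\le3/8$, and $z$ solves $\mathrm{VI}(B)$, then $\|x^+-z\|^2\le(1-h\mu)\|x-z\|^2$.*

**Proof.** The two projections give
$$2h\langle By,x^+-z\rangle\le\|x-z\|^2-\|x^+-z\|^2-\|x-x^+\|^2,$$
$$2h\langle Bx,y-x^+\rangle\le\|x-x^+\|^2-\|x-y\|^2-\|y-x^+\|^2.$$
Add these to $2h\langle By-Bx,y-x^+\rangle\le\frac14\|x-y\|^2+\|y-x^+\|^2$ to obtain (2.2). For the last assertion, use $\langle By,y-z\rangle\ge\mu\|y-z\|^2$ and $\|x-z\|^2\le2\|x-y\|^2+2\|y-z\|^2$. □

**Lemma 2.3** ([27,28]).

(i) (Grünbaum) *For a log-concave probability density, every half-space whose boundary contains the centroid has measure between $1/e$ and $1-1/e$.*

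(ii) *A one-dimensional marginal of a log-concave probability density with variance $a^2$ has density at most $1/a$.*

(iii) (Šidák) *If $G$ is a standard Gaussian vector and $u_1,\dots,u_n$ are unit vectors, then $\mathbb P(|\langle u_t,G\rangle|\le2\text{ for all }t)\ge0.95^n$.*

Let $X$ be a nonempty compact subset of a $d$-dimensional subspace $E$, and let $\sigma>0$. The Gaussian width and the scaled Wills functional of $X$ are
$$g(X)=\mathbb E\sup_{x\in X}\langle G,x\rangle,\qquad W_\sigma(X)=(2\pi\sigma^2)^{-d/2}\int_E e^{-\operatorname{dist}(z,X)^2/(2\sigma^2)}\,dz.$$
Neither depends on the choice of $E$. The functional $W_\sigma$ is monotone, subadditive under unions, and continuous in the Hausdorff metric on $E$. A set of $k$ vectors of norm at most $a$ has $g\le a\sqrt{2\ln k}$.

**Lemma 2.4** (McMullen [29]; see also [18]). $\ln W_\sigma(X)\le\ln W_\sigma(\operatorname{conv}X)\le g(X)/\sigma$.

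**Lemma 2.5.**

(i) (Pisier [23, Chapter 7]) *For $0<q<2$ there is a constant $c_q$ with the following property. Every symmetric convex body $D\subset\mathbb R^d$ admits a centred ellipsoid $\mathcal E$ such that*
$$\max\{\mathcal N(D,t\mathcal E),\mathcal N(\mathcal E,tD)\}\le\exp(c_q\,d\,t^{-q}),\qquad t\ge1.$$

(ii) (Rogers–Shephard [30]) *For compact convex $K\subset\mathbb R^d$, $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.*

**Definition 2.1.** A positive sequence $w=(w_n)_{n\ge1}$ is *admissible*, with parameters $1/2<s\le S$ and $\Lambda\ge1$, if
$$\Lambda^{-1}(k/n)^S\le w_n/w_k\le\Lambda(k/n)^s\qquad\text{for }k\le n.$$
For a nonnegative sequence we put $\|a_n\|_w=\sup_na_n/w_n$.

For example, $n^{-s}(1+\ln n)^b$ is admissible for $s>1/2$ and any real $b$. The next lemma is of the type found in [22,23]. We prove the form that we need.

**Lemma 2.6.** *Let $w$ be admissible and let $K$ be a finite-dimensional compact convex set. Then $\|\varepsilon_n(K)\|_w\le c\|v_n(K)\|_w$, where $c$ depends only on $s,S,\Lambda$.*

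**Proof.** We may assume $\|v_n(K)\|_w=1$. Put $D=K-K$, so that $v_m(D)\le4w_m$. Fix $q\in(1/s,2)$ and put $q'=1/(2S)<q$. Below, $c$ denotes varying constants depending only on $s,S,\Lambda$.

Let $E_J=\operatorname{span}D$, where $2^{J-1}<\dim E_J\le2^J$. For $j=J,\dots,1$, apply Lemma 2.5(i) to $P_{E_j}D$ in $E_j$, obtaining an ellipsoid $\mathcal E_j$. Let $E_{j-1}$ be spanned by its $2^{j-1}$ longest axes. Let $a_j$ be the smallest of the corresponding semi-axes, and put $G_j=E_j\ominus E_{j-1}$. Finally, put $G_0=E_0$.

The set $P_{E_{j-1}}\mathcal E_j$ contains a ball of radius $a_j$ and is covered by at most $\exp(c_q2^j)$ translates of $P_{E_{j-1}}D$. Comparing volumes gives
$$a_j\le e^{2c_q}v_{2^{j-1}}(D)\le b_j:=c\,w_{2^j}.$$
Since $P_{G_j}\mathcal E_j\subseteq b_jU$, the number $\mathcal N(P_{G_j}D,tb_jU)$ is at most $\exp(c_q2^jt^{-q})$ for $t\ge1$. For $t\le1$ it is at most $\exp(c_q2^j)(3/t)^{2^j}$. Hence
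$$\ln\mathcal N(P_{G_j}D,tb_jU)\le c\,2^j\min\{t^{-q},t^{-q'}\},\qquad t>0.\tag{2.3}$$
This also holds for $j=0$ with $b_0=4w_1$, because $P_{G_0}D$ is a segment.

Choose $\beta>0$ with $q(s-\beta)>1$. Then $\beta<S$, so $q'(S+\beta)<1$. Fix $i\ge0$ and $\kappa\ge1$, and put $r_j=\kappa w_{2^i}2^{-\beta|j-i|}$. We have $D\subseteq\sum_jP_{G_j}D$. Apply (2.3) with exponent $q$ for $j\ge i$ and exponent $q'$ for $j<i$:
$$\ln\mathcal N\Big(D,\sum_jr_jU\Big)\le c\,2^i\kappa^{-q'}\Big(\sum_{l\ge0}2^{l(1-q(s-\beta))}+\sum_{l\ge1}2^{-l(1-q'(S+\beta))}\Big).$$
Both series converge. For a large constant $\kappa$, the right side is at most $2^{i-1}\ln2$. Therefore $\varepsilon_{2^i}(D)\le\sum_jr_j\le cw_{2^i}$. The result follows because $K$ lies in a translate of $D$ and entropy numbers are nonincreasing. □

## 3. Main results

We begin with the choice of test points for the shrinking method.

**Definition 3.1.** The set $C$ is *exhausted by $n$ cuts of depth $\eta$* if there is a rule with the following property. The rule selects $x_t\in C$ from previously supplied unit vectors $u_1,\dots,u_{t-1}$. Whatever unit vectors are supplied, no $p\in C$ satisfies
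$$\langle u_t,p-x_t\rangle\ge\eta\qquad\text{for all }t=1,\dots,n.\tag{3.1}$$

**Lemma 3.1.** *Let $K$ be a finite-dimensional compact convex set with $C\subseteq K+\delta U$. If $n>3(\ln W_\sigma(K)+\delta^2/\sigma^2)$, then $C$ is exhausted by $n$ cuts of depth $4\sigma$.*

**Proof.** On a finite-dimensional subspace containing $K$, let $\nu$ be the probability measure with density proportional to $\exp(-\operatorname{dist}(z,K)^2/(2\sigma^2))$. It is log-concave. Enlarging the subspace multiplies $\nu$ by an independent centred Gaussian factor. Hence the centroids and measures below can be computed in any finite-dimensional subspace containing $K$ and the vectors involved.

Start with $\Omega_0$ equal to the whole space. Let $c_t$ be the centroid of $\nu$ restricted to $\Omega_{t-1}$, and select $x_t=P_Cc_t$. After $u_t$ is supplied, put
$$u_t'=\begin{cases}u_t,&\|x_t-c_t\|\le2\sigma,\\ (x_t-c_t)/\|x_t-c_t\|,&\text{otherwise},\end{cases}\qquad\Omega_t=\{z\in\Omega_{t-1}:\langle u_t',z-c_t\rangle\ge0\}.$$
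By Lemma 2.3(i), $0<\nu(\Omega_t)\le(1-1/e)^t$.

Suppose that $p\in C$ satisfies (3.1) with $\eta=4\sigma$. Then $\langle u_t',p-c_t\rangle\ge2\sigma$ for all $t$. In the first case this follows from (3.1), and in the second from the projection inequality.

Choose $q\in K$ with $\|p-q\|\le\delta$. Let $\nu_p$ and $\nu_q$ be the Gaussian measures with covariance $\sigma^2I$ and means $p$ and $q$. Lemma 2.3(iii) gives $\nu_p(\Omega_n)\ge0.95^n$. Comparing densities gives $\nu_q\le W_\sigma(K)\nu$. Since $\int(d\nu_p/d\nu_q)^2d\nu_q=e^{\|p-q\|^2/\sigma^2}$, the Cauchy–Schwarz inequality yields
$$0.95^{2n}\le\nu_p(\Omega_n)^2\le e^{\delta^2/\sigma^2}\nu_q(\Omega_n)\le e^{\delta^2/\sigma^2}W_\sigma(K)(1-1/e)^n.$$
As $\ln\big(0.95^2/(1-1/e)\big)>1/3$, this contradicts the assumption on $n$. □

For $n=2^i$, define
$$\theta_n(C)=\frac1{\sqrt n}\min\Big\{\sum_{0\le j\le i}2^{j/2}\varepsilon_{2^j}(C),\ \sum_{j\ge i}2^{j/2}\varepsilon_{2^j}(C)\Big\}.\tag{3.2}$$
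We have $0<\varepsilon_n(C)\le\theta_n(C)\le4\varepsilon_1(C)$. The first sum shows that $\theta_n(C)\to0$ whenever $C$ is compact.

**Lemma 3.2.** *For $n=2^i$, the set $C$ is exhausted by $25n$ cuts of depth $4\theta_n(C)/\sqrt n$.*

**Proof.** Write $\theta=\theta_n(C)$, $\sigma=\theta/\sqrt n$ and $a_j=\varepsilon_{2^j}(C)$. Choose $2a_j$-nets $S_j\subseteq C$ with $|S_j|\le2^{2^j-1}$. Assign to each point of $S_{j+1}$ a parent in $S_j$ at distance at most $2a_j$. The set $\Delta_j$ of differences between points and their parents satisfies $g(\Delta_j)\le4\cdot2^{j/2}a_j$. The same bound holds for its orthogonal projections.

Suppose that the minimum in (3.2) is the first sum. Take $K=\operatorname{conv}S_i$ and $\delta=2\theta$. The set $S_0$ is a singleton and $S_i\subseteq S_0+\sum_{j<i}\Delta_j$, so Lemma 2.4 gives $\ln W_\sigma(K)\le4n$.

Otherwise the second sum is finite, so $C$ is compact. Choose a finite-dimensional subspace $E$ within distance $\delta=\theta$ of every point of $C$, and take $K=P_EC$. For $J>i$, divide $S_J$ into classes according to the ancestor in $S_i$. Each class lies in a translate of $\sum_{i\le j<J}\Delta_j$. Subadditivity and Lemma 2.4 give $W_\sigma(P_ES_J)\le2^ne^{4n}$. Letting $J\to\infty$ gives $\ln W_\sigma(K)\le5n$.

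In both cases $\ln W_\sigma(K)+\delta^2/\sigma^2\le8n$, and Lemma 3.1 applies. □

**Theorem 3.1.** *Let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitz pseudocontractions with $F=\bigcap_kF(T_k)\ne\emptyset$. Let $x_0\in H$, $p=P_Fx_0$, $R=\sup_{z\in C}\|z-x_0\|$ and $M=1+L$. Let $n=2^i$ and $0<\theta\le4R$, and suppose that $C$ is exhausted by $25n$ cuts of depth $\eta=4\theta/\sqrt n$. The choice $\theta=\theta_n(C)$ is always allowed.*

(i) *If $N=1$, a deterministic method with at most $146n$ evaluations returns $\hat x_n\in C$ such that*
$$\|\hat x_n-T_1\hat x_n\|\le\frac{24M\theta}{n},\qquad\|\hat x_n-x_0\|\le\big(\|p-x_0\|^2+512R\theta\big)^{1/2}+13\theta.$$

(ii) *For any $N$, a deterministic method with at most $25(N+1)n$ evaluations returns $\hat x_n\in C$ such that*
$$\max_k\|\hat x_n-T_k\hat x_n\|\le\frac{16M\theta}{\sqrt n},\qquad\|\hat x_n-x_0\|\le\|p-x_0\|+\eta.$$

(iii) *If $C$ is compact and $\theta=\theta_n(C)$, then in both cases $\hat x_n\to P_Fx_0$ strongly as $i\to\infty$. Moreover, $\rho_n^1(C)=o(1/n)$.*

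**Proof.** (i) Put $A=I-T_1$, which is monotone and $M$-Lipschitz, and set
$$h=\frac1{8M},\qquad\gamma=\frac{\eta^2}{2h}=\frac{64M\theta^2}{n},\qquad\mu=\frac{M\theta}{4Rn}\le M,\qquad Bx=Ax+\mu(x-x_0).$$

*Step 1: shrinking.* Let $C_1=C$, let $x_t$ be selected by the exhausting rule, and compute
$$\begin{cases}y_t=P_C(x_t-hBx_t),\qquad x_t^+=P_C(x_t-hBy_t),\\ C_{t+1}=\{z\in C_t:\langle By_t,y_t-z\rangle\ge\gamma\},\\ u_t=(x_t^+-x_t)/\|x_t^+-x_t\|.\end{cases}\tag{3.3}$$
Stop as soon as $C_{t+1}=\emptyset$, before forming $u_t$. Unlike the sets in [7], these sets are meant to become empty.

For $z\in C_{t+1}$, inequality (2.2) gives $\|x_t-z\|^2-\|x_t^+-z\|^2\ge\eta^2$. In particular $x_t^+\ne x_t$, and
$$2\langle x_t^+-x_t,z-x_t\rangle\ge\eta^2+\|x_t^+-x_t\|^2\ge2\eta\|x_t^+-x_t\|.$$
Thus $\langle u_t,z-x_t\rangle\ge\eta$, and the process stops after $m\le25n$ steps.

The convex set $\{(\langle By_t,y_t-z\rangle)_{t\le m}:z\in C\}$ is then disjoint from $[\gamma,\infty)^m$. By separation in $\mathbb R^m$, there are $\lambda_t\ge0$ with sum $1$ such that
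$$\sum_t\lambda_t\langle By_t,y_t-z\rangle\le\gamma\qquad\text{for all }z\in C.\tag{3.4}$$
These weights depend only on $C$ and the values already computed. Put $\xi_0=\sum_t\lambda_ty_t$. Monotonicity of $B$ gives
$$\langle Bz,\xi_0-z\rangle\le\gamma\qquad\text{for all }z\in C.\tag{3.5}$$
Next take $z=p$ in (3.4). We have $\langle Ay_t,y_t-p\rangle\ge0$ and $2\langle y_t-x_0,y_t-p\rangle\ge\|y_t-x_0\|^2-\|p-x_0\|^2$. Hence
$$\|\xi_0-x_0\|^2\le\|p-x_0\|^2+2\gamma/\mu=\|p-x_0\|^2+512R\theta.\tag{3.6}$$

*Step 2: recursive regularization.* Put $B_{-1}=B$. For $j=0,\dots,i$, define
$$\mu_j=2^jM/n,\qquad B_jx=B_{j-1}x+\mu_j(x-\xi_j),$$
and obtain $\xi_{j+1}$ from $\xi_j$ by $24\cdot2^{i-j}$ steps (2.1) for $B_j$. Return $\hat x_n=\xi_{i+1}$. The total number of evaluations is at most $2(25n+48n)=146n$.

Each $B_j$ is $4M$-Lipschitz and $\mu_j$-strongly monotone. Let $z_j$ solve $\mathrm{VI}(B_j)$, and put $d_j=\|\xi_j-z_j\|$. Since $e^{-3}<1/16$, Lemma 2.2 gives
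$$\|\xi_{j+1}-z_j\|\le d_j/4.$$
Testing $\mathrm{VI}(B_0)$ with $\xi_0$ and using (3.5), we obtain $\mu_0d_0^2\le\langle Bz_0,\xi_0-z_0\rangle\le\gamma$. Thus $d_0\le8\theta$.

For $j\ge1$, test $\mathrm{VI}(B_j)$ with $z_{j-1}$ and $\mathrm{VI}(B_{j-1})$ with $z_j$. Adding and using monotonicity gives $\langle z_j-\xi_j,z_{j-1}-z_j\rangle\ge0$. Therefore
$$d_j^2+\|z_j-z_{j-1}\|^2\le\|\xi_j-z_{j-1}\|^2\le d_{j-1}^2/16.$$
Both $d_j$ and $\|z_j-z_{j-1}\|$ are thus at most $8\theta4^{-j}$. It follows that
$$\|z_i-\xi_j\|\le\tfrac{32}3\theta4^{-j}\quad(0\le j\le i),\qquad\|\hat x_n-z_i\|\le2\theta/n^2.\tag{3.7}$$

Write $B_iz_i=Az_i+b$. By (3.7),
$$\|b\|\le\mu R+\sum_{j=0}^i\mu_j\|z_i-\xi_j\|\le\Big(\frac14+\frac{64}3\Big)\frac{M\theta}n\le\frac{22M\theta}n.\tag{3.8}$$
Testing $\mathrm{VI}(B_i)$ with $T_1z_i\in C$ gives $\langle Az_i+b,Az_i\rangle\le0$, so $\|Az_i\|\le\|b\|$. Together with (3.7), this yields $\|A\hat x_n\|\le24M\theta/n$. Finally, (3.7) gives $\|\hat x_n-\xi_0\|\le13\theta$, and (3.6) completes the proof of (i).

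(ii) Let the exhausting rule select $x_t$, and evaluate all $T_k$ at $x_t$. Call $x_t$ *good* if all its residuals are at most $4M\eta$.

If $x_t$ is not good, choose $A=I-T_k$ with $\|Ax_t\|>4M\eta$, and put $y=x_t-Ax_t/(2M)\in C$. Then $\|Ay-Ax_t\|\le\|Ax_t\|/2$. Hence $Ay\ne0$ and
$$2\langle Ay,Ax_t\rangle\ge\|Ay\|^2+\tfrac34\|Ax_t\|^2\ge\|Ay\|\,\|Ax_t\|.$$
Supply $u_t=-Ay/\|Ay\|$, the cutting direction used in [6,7]. Since $\langle Ay,y-p\rangle\ge0$,
$$\langle u_t,p-x_t\rangle\ge\frac{\langle Ay,x_t-y\rangle}{\|Ay\|}\ge\frac{\|Ax_t\|}{4M}>\eta.$$

If $x_t$ is good and equals $x_0$, return it. If it is good and differs from $x_0$, supply $u_t=(x_0-x_t)/\|x_0-x_t\|$.

For some $t\le25n$ we must have $\langle u_t,p-x_t\rangle<\eta$. That $x_t$ is necessarily good, and
$$\|x_t-x_0\|=\langle u_t,x_0-p\rangle+\langle u_t,p-x_t\rangle\le\|p-x_0\|+\eta.$$
After $25n$ steps, return the good point nearest to $x_0$.

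(iii) Here $\theta_n(C)\to0$. Every cluster point of $(\hat x_n)$ therefore belongs to $F$ and is no farther from $x_0$ than $p$. It must equal $p$, and compactness gives convergence. The last assertion follows from (i), since $\rho_n^1(C)$ is nonincreasing in $n$. □

We now turn to lower bounds.

**Lemma 3.3.** *Let $K\subseteq C$ be compact, convex and contained in a ball of radius $r$. Suppose that $\operatorname{vr}(P_EK)\ge v>0$ for some $m$-dimensional subspace $E$. Put*
$$k=\lceil m/2\rceil,\qquad\eta=\frac{v^2}{72r\sqrt m}.$$

(i) *We have $\rho_k^1(C)\ge\eta^2/(4r)$.*

(ii) *If $K+[0,\eta]u\subseteq C$ for a unit vector $u\perp K-K$, then $\rho_k^N(C)\ge\eta/2$ for every $N\ge2$.*

*Both bounds hold already for nonexpansive mappings.*

**Proof.** Suppose that points $x_1,\dots,x_k\in K$ are presented one at a time. We construct answers $y_t\in K$ and compact convex sets $K=K_0\supseteq K_1\supseteq\cdots\supseteq K_k$ such that
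$$\operatorname{vol}(P_EK_t)\ge4^{-t}\operatorname{vol}(P_EK)$$
and, for $j,l\le t$ and $z\in K_t$,
$$\|y_j-y_l\|\le\|x_j-x_l\|,\qquad\|y_j-z\|^2+\eta^2\le\|x_j-z\|^2.\tag{3.9}$$

*Step 1: the set $K_t$.* Let $X$ be uniformly distributed on $P_EK_{t-1}$. This set has volume radius at least $v/2$, because $2(t-1)\le m$. Write the eigenvalues of the covariance of $X$ as $r^2\lambda_j/m$, with $\lambda_1\ge\cdots\ge\lambda_m$. The trace is at most $r^2$, so $\sum_j\lambda_j\le m$.

Among sets of given volume, the ball minimizes the second moment. Applying this after a volume-preserving linear map that makes the covariance scalar, we obtain
$$\prod_{j=1}^m\lambda_j\ge\Big(\frac m{m+2}\cdot\frac{v^2}{4r^2}\Big)^m\ge\Big(\frac{v^2}{12r^2}\Big)^m.$$
The inequality $\lambda\le e^{\lambda/e}$ gives $\prod_{j<k}\lambda_j\le(3/2)^m$. Hence $\lambda_k^{m-k+1}\ge(v^2/(18r^2))^m$. Since $v\le r$ and $m-k+1\ge m/2$,
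$$\frac{r^2\lambda_k}m\ge\frac{r^2}m\Big(\frac{v^2}{18r^2}\Big)^2=16\eta^2.$$

The span of the first $k$ eigenvectors contains a unit vector $a\in E$ orthogonal to all $x_j-x_t$ with $j<t$. The variable $\langle a,X-x_t\rangle$ has variance at least $16\eta^2$. By Lemma 2.3(ii), it lies in $(-\eta,\eta)$ with probability at most $1/2$. After changing the sign of $a$ if necessary, it is at least $\eta$ with probability at least $1/4$. Put
$$K_t=\{z\in K_{t-1}:\langle a,z-x_t\rangle\ge\eta\}.$$
Since $a\in E$, the volume bound is preserved.

*Step 2: the answer $y_t$.* For $z\in K_t$, put $\tau(z)=\langle a,z-x_t\rangle\ge\eta$ and
$$\Phi(z)=z-\Big(\tau(z)-\sqrt{\tau(z)^2-\eta^2}\Big)a.$$
We have $\tau(z)=\langle a,z-x_j\rangle$ for every $j\le t$. Also, $\tau\mapsto\sqrt{\tau^2-\eta^2}$ does not decrease distances on $[\eta,\infty)$. Therefore
$$\|x_j-\Phi(z)\|^2=\|x_j-z\|^2-\eta^2\quad(j\le t),\qquad\|z-z'\|\le\|\Phi(z)-\Phi(z')\|.\tag{3.10}$$
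By (3.10) and the induction hypothesis, the assignment
$$x_j\mapsto y_j\quad(j<t),\qquad\Phi(z)\mapsto z\quad(z\in K_t)$$
is well defined and nonexpansive. Extend it to a nonexpansive mapping $H\to K$, and let $y_t$ be the value at $x_t$. Then (3.10) with $j=t$ gives (3.9). This completes the construction.

*Step 3: the mappings.* Consider a deterministic method. We may assume that it makes exactly $k-1$ evaluations, at $q_1,\dots,q_{k-1}$, and returns $q_k$. Apply the construction to $x_t=P_Kq_t$, and at the end choose $p\in K_k$.

For (i), answer $y_t$ at $q_t$. By (3.9), the assignment $x_t\mapsto y_t$, $p\mapsto p$ extends to a nonexpansive mapping $Y:H\to K$. The mapping $T=YP_K$ is a nonexpansive self-mapping of $C$ that agrees with every answer. Since $y_k\in K$,
$$\|q_k-Tq_k\|\ge\|x_k-y_k\|\ge\|x_k-p\|-\|y_k-p\|\ge\frac{\eta^2}{4r}.$$

For (ii), take $T_2=\cdots=T_N=P_K$, and answer $y_t+\eta u$ when $T_1$ is evaluated at $q_t$. By (3.9) and the orthogonality of $u$, the assignment $x_t\mapsto y_t+\eta u$, $p\mapsto p$ is nonexpansive. Extend it to $Y:H\to C$ and put $T_1=YP_K$. All the mappings fix $p$, and
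$$\|T_1q_k-T_2q_k\|=\|y_k-x_k+\eta u\|\ge\eta.$$
One of these two mappings therefore has residual at least $\eta/2$ at $q_k$. □

**Theorem 3.2.** *Let $C$ be a bounded closed convex subset of a real Hilbert space. Let $w$ be admissible, $L\ge1$ and $N\ge2$. Then the optimal deterministic residuals satisfy*
$$\|n\rho_n^1(C)\|_w\asymp\|\varepsilon_n(C)\|_w\asymp\|\sqrt n\,\rho_n^N(C)\|_w.$$
*The constants depend only on $s,S,\Lambda,L$ and, in the second comparison, on $N$. In particular, the three quantities are finite simultaneously, and (1.1) holds for every $s>1/2$.*

**Proof.** We write $\lesssim$ for inequalities with constants of the stated kind.

*Upper bounds for the residuals.* Suppose that $\|\varepsilon_n(C)\|_w=Z<\infty$. Since $s>1/2$, the second sum in (3.2) gives $\theta_n(C)\lesssim Zw_n$. Apply Theorem 3.1 with the largest power of two that the evaluation budget allows. This gives
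$$\rho_n^1(C)\lesssim Zw_n/n,\qquad\rho_n^N(C)\lesssim Zw_n/\sqrt n.$$
If the budget allows no power of two, use the trivial residual bound $\operatorname{diam}C\le2\varepsilon_1(C)$.

*The converse for one mapping.* Let $K\subseteq C$ be a polytope with more than one point, and put $Z=\|\varepsilon_n(K)\|_w$. This number is finite, since $\varepsilon_n(K)$ decays geometrically. By Lemma 2.6, there are $m$ and an $m$-dimensional subspace $E$ with $\operatorname{vr}(P_EK)\gtrsim Zw_m$.

Cover $K$ by $2^{m-1}$ closed balls of radius $r=2Zw_m$. The intersection $K'$ of $K$ with one of them satisfies
$$v:=\operatorname{vr}(P_EK')\ge\tfrac12\operatorname{vr}(P_EK)\gtrsim r.$$
For this set, the number $\eta$ in Lemma 3.3 satisfies
$$Zw_m/\sqrt m\lesssim\eta\le\operatorname{diam}K.\tag{3.11}$$
Lemma 3.3(i) gives $\rho^1_{\lceil m/2\rceil}(C)\gtrsim Zw_m/m$. Thus
$$\|\varepsilon_n(K)\|_w\lesssim\|n\rho_n^1(C)\|_w,$$
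uniformly over the polytopes $K\subseteq C$.

To pass to $C$, suppose that $\varepsilon_n(K)<t$ for all these polytopes. A subset of $C$ with mutual distances greater than $2t$ then has at most $2^{n-1}$ points. A maximal such subset is a $2t$-net of $C$. Hence
$$\varepsilon_n(C)\le2\sup_K\varepsilon_n(K),\tag{3.12}$$
which proves the first comparison.

*The converse for a family.* Put $Z'=\|\sqrt n\,\rho_n^N(C)\|_w$. Let $K_0\subseteq C$ be a polytope of diameter $\Delta>0$. After a translation, we may assume that it contains $\pm\Delta u/2$ for a unit vector $u$. Then $|\langle u,z\rangle|\le\Delta/2$ on $K_0$.

Let $Q$ be the orthogonal projection onto $u^\perp$, and put $K=\frac14QK_0$. For $z\in K_0$ and $0\le\tau\le\Delta/4$,
$$\tfrac14Qz+\tau u=\tfrac14z+\tfrac34\beta u,\qquad\beta=\tfrac43\big(\tau-\tfrac14\langle u,z\rangle\big),\quad|\beta|\le\Delta/2.$$
Hence $K+[0,\Delta/4]u\subseteq C$. Also $\operatorname{diam}K\le\Delta/4$. By (3.11), the preceding argument applies to $K$ with Lemma 3.3(ii) in place of Lemma 3.3(i). It gives $\|\varepsilon_n(K)\|_w\lesssim Z'$, which is trivial if $K$ is a point.

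Constant mappings show that $\Delta\le2\rho_1^N(C)\le2Z'w_1$. Since $K_0\subseteq4K+[-\Delta/2,\Delta/2]u$,
$$\varepsilon_{2n-1}(K_0)\le4\varepsilon_n(K)+2^{-n}\Delta\lesssim Z'w_n.$$
Thus $\|\varepsilon_n(K_0)\|_w\lesssim Z'$, and (3.12) finishes the proof. □

**Corollary 3.1.** *If the sequence $\varepsilon_n=\varepsilon_n(C)$ is admissible, then (1.2) holds for all $n$. The constants depend only on the admissibility parameters, $L$ and $N\ge2$.*

**Proof.** Theorem 3.2 with $w_n=\varepsilon_n$ gives $n\rho_n^1\le c_1\varepsilon_n$.

Fix $\beta>0$ with $s-\beta>1/2$. For each $k$, the sequence
$$w_n=\varepsilon_n\max\{n/k,k/n\}^\beta$$
is admissible with parameters $s-\beta,S+\beta,\Lambda$, and $\|\varepsilon_n\|_w=1$. Hence some $n$ satisfies $n\rho_n^1\ge c_2w_n$, with $c_2>0$ independent of $k$. The upper bound forces $\max\{n/k,k/n\}\le\kappa$, for an integer $\kappa$ independent of $k$.

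Given $l$, take $k=\kappa l$. Then $l\le n\le\kappa^2l$, and
$$\rho_l^1\ge\rho_n^1\ge c_2\varepsilon_n/n\gtrsim\varepsilon_l/l.$$
The proof for $\rho_n^N$ is the same, with $\sqrt n$ in place of $n$. □

**Remark 3.1.** Known entropy estimates now give exact rates in $H=L^2((0,1)^d)$.

| Set $C$ | $\varepsilon_n(C)$ | One mapping | Fixed $N\ge2$ |
|---|---|---|---|
| Unit ball of $W^{k,p}$, $k>d/2$, $1<p<\infty$ [31] | $n^{-k/d}$ | $n^{-1-k/d}$ | $n^{-1/2-k/d}$ |
| Convex functions with values in $[-1,1]$, $d\le3$ [32] | $n^{-2/d}$ | $n^{-1-2/d}$ | $n^{-1/2-2/d}$ |

The next result shows that the threshold $1/2$ cannot be lowered.

**Proposition 3.1.** *Let $0<s<1/2$, and fix $L\ge1$ and $N\ge2$.*

(i) *If $\varepsilon_n(C)=O(n^{-s})$, then $\rho_n^1(C)=O(n^{-1-s})$ and $\rho_n^N(C)=O(n^{-1/2-s})$.*

(ii) *The converse implications fail. The noncompact set $C=\{z\in\ell_2:\sum_j|z_j|\le1\}$ satisfies*
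$$\rho_n^1(C)=O\big(n^{-3/2}\sqrt{\ln n}\big),\qquad\rho_n^N(C)=O\big(n^{-1}\sqrt{\ln n}\big).$$

**Proof.** (i) The first sum in (3.2) gives $\theta_n(C)=O(n^{-s})$, and Theorem 3.1 applies.

(ii) Put $d=4n^3$, $\sigma=4\sqrt{2\ln(2d)}/n$ and $\eta=8\sigma$. Let $K$ be the unit $\ell_1$-ball of $\mathbb R^d$, the type of domain studied in [16]. Lemma 2.4 gives $\ln W_\sigma(K)\le n/4$. The rule of Lemma 3.1 therefore exhausts $K$ by $n$ cuts of depth $\eta/2$. By sign symmetry, its points vanish in every coordinate in which all earlier supplied vectors vanish.

We transfer this rule to $C$. Call a coordinate of $\ell_2$ *active* once some supplied vector has an entry of modulus greater than $\eta/2$ there. Each vector activates at most $4/\eta^2\le4n^2$ coordinates. We can therefore label the active coordinates by $1,\dots,d$ as they appear. Pass the normalized restriction of $u_t$ to the active coordinates to the rule for $K$, and read the selected points back through the labels.

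Inactive coordinates contribute at most $\eta/2$ to $\langle u_t,p-x_t\rangle$ for $p\in C$. If a restriction is zero, then no $p$ satisfies (3.1). Otherwise, any $p$ satisfying (3.1) restricts to a point of $K$ that survives all $n$ cuts of depth $\eta/2$, which is impossible.

Thus $C$ is exhausted by $n$ cuts of depth $\eta$. For large $n=2^i$, apply Theorem 3.1 with $x_0=0$ and $\theta=\eta\sqrt n/4$. □

**Remark 3.2.** We have not settled the borderline $s=1/2$, where (3.2) loses a factor $\ln n$. We make no claim about randomized methods or the optimal dependence on $L$ and $N$. Computing the centroids in Lemma 3.1 requires no evaluations of the mappings, but may be expensive.

We finish with monotone operators. For a monotone $M$-Lipschitz operator $A:C\to H$, the *natural residual* of $\mathrm{VI}(A)$ at $x\in C$ is $\|x-P_C(x-Ax/M)\|$. Let $\rho_n^{\mathrm{VI}}(C)$ be its optimal worst-case value for deterministic methods using fewer than $n$ evaluations of $A$ in $C$.

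**Theorem 3.3.** *For every admissible $w$, we have $\|n\rho_n^{\mathrm{VI}}(C)\|_w\asymp\|\varepsilon_n(C)\|_w$, with constants depending only on $s,S,\Lambda$. If $(\varepsilon_n(C))$ is admissible, then $\rho_n^{\mathrm{VI}}(C)\asymp\varepsilon_n(C)/n$.*

**Proof.** The proofs of (3.7) and (3.8) use only that $A$ is monotone and $M$-Lipschitz. Since $z_i=P_C(z_i-(Az_i+b)/M)$, the natural residual at $z_i$ is at most $\|b\|/M\le22\theta/n$. The natural residual is a $3$-Lipschitz function, so at $\hat x_n$ it is at most $28\theta/n$.

Conversely, let $T:C\to C$ be nonexpansive. Then $A=\frac M2(I-T)$ is monotone and $M$-Lipschitz, and its natural residual is $\frac12\|x-Tx\|$. Hence $\rho_n^{\mathrm{VI}}(C)\ge\frac12\rho_n^1(C)$, where the right side is taken with $L=1$. The proofs of Theorem 3.2 and Corollary 3.1 now apply. □
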